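\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newdefinition{defn}{Definition}
\newproof{pf}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\BB}{\mathscr{B}}
\newcommand{\Eti}{E^{\mathrm{ti}}}
\newcommand{\Etv}{E^{\mathrm{tv}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\fin}{\hfill$\Box$}

\begin{document}

\begin{frontmatter}
\title{Lumped approximation of distributed delays:\\ a quadratic bound on the cost of time invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare time-invariant and time-varying approximations of a scalar distributed delay by linear systems with finitely many states and no delay element. The error is measured by its peak-to-peak gain, which for convolution systems is the norm of the Wiener algebra. Suppose that a time-varying system with $n$ states, possibly switched, sampled or reset, has error $\varepsilon>0$. We prove that, for every $\gamma>0$, some stable time-invariant system with at most $C(\gamma)n^2$ states has error at most $(1+\gamma)\varepsilon$. The constant depends neither on $\varepsilon$ nor on the kernel, which may be any integrable function. This is a counterpart in the Wiener algebra of the Adamjan--Arov--Krein theorem. A recent theorem of Malykhin implies that the best exponent of $n$ is larger than one. We do not determine whether it equals two. An application to stabilization is given.
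\end{abstract}
\end{frontmatter}

%====================================================================
\section{Introduction}\label{sec1}
Distributed delays are the part of a predictor that stores the recent past of the control. They are used in finite spectrum assignment~\cite{manitius} and in the coprime factorizations of time-delay systems~\cite{kamen}. Such an element acts by
\begin{equation}\label{eq-dd}
y(t)=(f\ast u)(t)=\int_0^\vartheta f(\tau)u(t-\tau)\dd\tau ,
\end{equation}
and has no finite dimensional realization. Replacing the integral by a quadrature formula may destabilize the loop~\cite{vanassche}, and safe implementation was listed among the open problems of the subject in~\cite{richard}. Remedies include low-pass filters~\cite{mirkin,mondiemichiels} and finite dimensional approximations~\cite{partingtonmakila,toledo}. Lu, Di Loreto, Eberard and Simon~\cite{lu} placed the question in the Wiener algebra. The error is then the $\LL_1$-distance between kernels, or equivalently the largest output error produced by an input bounded by one. They showed that lumped systems, and also distributed delays built on stable exponentials, reach any accuracy in this sense.\medskip

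Once every accuracy can be reached, one wants to know how many states it costs, and whether a rational transfer function is a good way to spend them. An implementation need not be time-invariant. It may be sampled~\cite{zhong}, reset~\cite{tammoore}, switched or modulated. For the Hankel norm, the theorem of Adamjan, Arov and Krein~\cite{aak} shows that this freedom is useless: at each instant, a system with $n$ states maps the past to the future with rank at most $n$, and a time-invariant system of order $n$ does as well as any operator of that rank. For the peak-to-peak gain, two classical tools are available. Averaging over time removes time variation without increasing the error~\cite{shamma}, but it does not preserve the order (see also~\cite{kurula}). The $\LL_1$ error bounds of~\cite{gcp} control the order, but they require summable Hankel singular values, which excludes kernels with a jump at $\vartheta$. Neither tool bounds the order that a time-invariant system needs in order to match a time-varying one.\medskip

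We prove such a bound. Let $\Eti_N(f)$ be the least peak-to-peak error of a stable time-invariant system with $N$ states, and $\Etv_n(f)$ that of a linear time-varying system with $n$ states. Both have one input, one output and no delay element. Theorem~\ref{thm-main} states that, for each $\gamma\in(0,1)$, there is a constant $C$ depending only on $\gamma$ such that
\begin{equation}\label{eq-intro}
\Eti_N(f)\leq\Big(1+\gamma+\frac{Cn}{\sqrt N}\Big)\Etv_n(f),\qquad N\geq Cn^{1+\gamma},
\end{equation}
for all real $f\in\LL_1(\R_+)$. Thus $O(n^2)$ time-invariant states recover the best time-varying error up to a factor as close to one as desired. The order does not depend on the length of the delay, on the regularity of the kernel, on the rate of variation of the coefficients, or on how small the error is. To our knowledge, no bound on the order in terms of $n$ alone was known, even with a large constant in place of $1+\gamma$.\medskip

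The closest results belong to approximation theory. Shulman~\cite{shulman} proved a qualitative stability theorem for functions on amenable groups whose translates stay at bounded distance from a finite dimensional space. Malykhin~\cite{malykhin} showed that $N$ uniformly bounded orthonormal functions have $n$-width at least $c\min(1,\sqrt N/n)$ in $\LL_1$, for $n\leq N/2$. The same ratio appears in~(\ref{eq-intro}), where neither boundedness nor orthogonality is assumed. Following~\cite{dvirliu,sinai}, he also obtained low rank approximations of Fourier matrices. We use these to check that the exponent $2$ cannot be lowered to $1$. The proof of~(\ref{eq-intro}) borrows time averaging from~\cite{shamma}, dyadic decomposition from the theory of Hankel operators~\cite{peller}, and Maurey's sampling argument~\cite{pisier}. The new steps pass from a peak-to-peak bound to trace norm bounds, and show that the $n$ states are shared among the time scales of the kernel.\medskip

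Section~\ref{sec2} defines the two classes of systems and collects the tools. Section~\ref{sec3} proves the main theorem. Section~\ref{sec4} discusses the construction and its limits, and Section~\ref{sec5} applies it to stabilization.

%====================================================================
\section{Convolution operators and lumped systems}\label{sec2}
\subsection{Convolution and Hankel operators}\label{sec2-1}
The Wiener algebra $\mathscr A$ consists of the sums of a function in $\LL_1(\R_+)$ and an absolutely summable series of Dirac masses on $\R_+$. It is normed by the total variation, and its unit is denoted by $\delta$. The norm of an element is the gain of the associated convolution on $\LL_\infty$. In~\cite{lu}, a distributed delay is an operator~(\ref{eq-dd}) whose kernel is an exponential polynomial on a bounded interval and vanishes elsewhere. We allow any real kernel in $\LL_1(\R_+)$. Kernels are extended by zero to negative times, and $\|\cdot\|_1$ is the norm of $\LL_1(\R_+)$.

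For a compact operator $X$ between Hilbert spaces, $\sigma_1(X)\geq\sigma_2(X)\geq\cdots$ are the singular values. We write $\|X\|$, $\|X\|_{S_2}$ and $\|X\|_{S_1}$ for the operator, Hilbert--Schmidt and trace norms. We shall often use
\begin{equation}\label{eq-weyl}
\sigma_{l+r}(X+Z)\leq\sigma_l(Z)\qquad\text{if }\operatorname{rank}X\leq r .
\end{equation}
We also use Schur's test: if the rows and the columns of a kernel have $\LL_1$-norms at most $c_1$ and $c_2$ respectively, its norm on $\LL_2$ is at most $\sqrt{c_1c_2}$.

The Hankel operator $\Gamma_f$ acts on $\LL_2(\R_+)$ with kernel $f(a+b)$. Here $a$ is the output variable and $b$ the input variable. A \emph{stable exponential polynomial of order at most $d$} is a function $g(z)=c^{T}\ee^{Az}b_0$, $z\geq0$, where $A$ is a complex Hurwitz matrix of size at most $d$. Its Hankel operator has rank at most $d$. The Adamjan--Arov--Krein theorem, together with Kronecker's theorem, gives for every $f\in\LL_1(\R_+)$ and $d\geq0$ such a function $g$ with
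\begin{equation}\label{eq-aak}
\|\Gamma_{f-g}\|=\sigma_{d+1}(\Gamma_f).
\end{equation}
See~\cite{aak,gcp,peller}.

\subsection{Lumped systems}\label{sec2-2}
Let $\mathscr Q_N$ be the set of stable exponential polynomials with a real realization of size at most $N$. The real part of a stable exponential polynomial of order at most $N/2$ lies in $\mathscr Q_N$. For time-varying systems, we retain only the fact that the past acts on the future through $n$ numbers.

\begin{defn}\label{def-tv}
The class $\mathscr T_n$ consists of the real measurable kernels $k(t,\tau)$, $0\leq\tau\leq t$, integrable in $\tau$, with the following property. For every $x>0$, the restrictions to $(0,x)$ of the functions $k(t,\cdot)$, $t>x$, span a space of dimension at most $n$. We set
$$
\Eti_N(f)=\inf_{g\in\mathscr Q_N}\|f-g\|_1,\qquad
\Etv_n(f)=\inf_{k\in\mathscr T_n}\operatorname*{ess\,sup}_{t>0}\int_0^t|f(t-\tau)-k(t,\tau)|\dd\tau .
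$$
\end{defn}

Consider a system $\dot\xi=A(t)\xi+B(t)u$, $y=C(t)\xi$, with $n$ states and with linear jumps of the state at a locally finite set of instants. Its kernel is $C(t)\Phi(t,\tau)B(\tau)$, where $\Phi$ is the transition matrix. This kernel lies in $\mathscr T_n$, because $\Phi(t,\tau)=\Phi(t,x)\Phi(x,\tau)$. No stability, periodicity or bound on the coefficients is required. A direct feedthrough or an ideal sampler at the input adds Dirac masses to $k(t,\cdot)$. Their weights add to the worst-case error over continuous inputs, so such terms may be left out.

Clearly $\Etv_n(f)\leq\Eti_n(f)$. Both quantities are positively homogeneous and $1$-Lipschitz in $f\in\LL_1(\R_+)$.

Let $\BB$ be the Banach algebra of the functions $G(z)=\int_\R\ee^{\ii\omega z}\dd\mu(\omega)$, where $\mu$ is a finite complex measure and $\|G\|_\BB$ is its total variation. We have $\sup|G|\leq\|G\|_\BB$. By Plancherel's theorem, $\BB$ contains the compactly supported Lipschitz functions, and
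\begin{equation}\label{eq-conv}
\|u\ast v\|_\BB\leq\|u\|_{\LL_2}\|v\|_{\LL_2}.
\end{equation}
The next lemma gives two ways of producing lumped systems. The first is Maurey's argument~\cite{pisier}. The second relies on the change of variable used in~\cite{lu}.

\begin{lem}\label{lem-tools}
(i) Let $G\in\BB$ and let $L\geq0$ be an integer. Some linear combination $g$ of at most $L$ functions $\ee^{(-1+\ii\omega)z}$, $\omega\in\R$, satisfies
$$
\|\ee^{-z}G-g\|_1\leq\sqrt2\,\|G\|_\BB\,(L+1)^{-1/2}.
$$
(ii) Let $\chi\in C_c^\infty(0,\infty)$ and $s>0$. For each integer $q\geq1$, some linear combination $\chi_q$ of $\ee^{-z},\dots,\ee^{-qz}$ satisfies $\|\chi-\chi_q\|_1\leq C(\chi,s)\,q^{-s}$.
\end{lem}
\begin{pf}
(i) If $L=0$ or $G=0$, take $g=0$. Otherwise, draw $L$ independent frequencies with law $|\mu|/\|G\|_\BB$. Let $G_L(z)$ be the sample mean of $\|G\|_\BB\frac{\mathrm d\mu}{\mathrm d|\mu|}(\omega)\ee^{\ii\omega z}$. It has expectation $G(z)$ and variance at most $\|G\|_\BB^2/L$. Hence the expectation of $\|\ee^{-z}(G-G_L)\|_1$ is at most $\|G\|_\BB/\sqrt L$.

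(ii) The function $X(\xi)=\chi(-\ln\xi)/\xi$ is smooth on $[0,1]$. By Jackson's theorem~\cite{cheney}, it is uniformly within $C(\chi,s)q^{-s}$ of a polynomial $X_q$ of degree less than $q$. Take $\chi_q(z)=\ee^{-z}X_q(\ee^{-z})$.\fin
\end{pf}

%====================================================================
\section{Time-invariant approximation}\label{sec3}
Averaging alone does not solve the problem. If $b$ and $c$ have a common period, the time average of the first order kernel $\ee^{-(t-\tau)}c(t)b(\tau)$ is $\ee^{-z}$ times the correlation of $c$ and $b$. In general it has infinitely many poles. We shall first remove the large spectral components of $f$, and then average only over those instants at which the error is well spread. The resulting average has an integrable spectrum, to which Lemma~\ref{lem-tools} applies.

In Sections~\ref{sec3-1} and~\ref{sec3-2} we fix $n\geq1$ and $\gamma\in(0,1)$, and put
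$$
\rho=\frac{\gamma}{12},\qquad \eta=\frac{\gamma}{3(1+\gamma)}<\frac16 .
$$
The letter $C$ denotes constants that depend only on $\gamma$. We assume that
\begin{equation}\label{eq-norm}
f\text{ is real, bounded and supported in }[0,\vartheta],\qquad \Etv_n(f)<1 .
\end{equation}

\subsection{Reduction in the Hankel norm}\label{sec3-1}
A peak-to-peak bound controls the rows of the error kernel but not its columns, so it gives no bound on $\LL_2$. We obtain one by discarding a small fraction of the input instants. For a function of $x$ with period $R$, the mean over one period is written $\av{\cdot}$.

\begin{lem}\label{lem-per}
There exist $R>0$, an $R$-periodic function $m:\R\to\{0,1\}$ with $\av m\geq1-2\rho$, and a kernel $\Delta(t,\tau)=\Delta(t+R,\tau+R)$ such that, almost everywhere,
\begin{equation}\label{eq-schur}
\int_\R|\Delta(t,\tau)|\dd\tau\leq1,\qquad\int_\R|\Delta(t,\tau)|\dd t\leq\frac1\rho ,
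\end{equation}
and such that the following holds. On $\LL_2(\R_+)$, let $M_x$ be the multiplication by $m(x-b)$, and let $\Delta_x$ have kernel $\Delta(x+a,x-b)$. Then, for all $x\in\R$,
$$
\|\Delta_x\|\leq\rho^{-1/2},\qquad\operatorname{rank}(\Gamma_fM_x-\Delta_x)\leq n .
$$
\end{lem}
\begin{pf}
Choose $k\in\mathscr T_n$ with error at most $1$, and let $R=\vartheta/\rho$. On the triangle $0\leq\tau\leq t<R$, put $\Delta^0(t,\tau)=f(t-\tau)-k(t,\tau)$. For $\tau\in[0,R)$, let $m(\tau)=1$ if
$$
\tau<R-\vartheta\quad\text{and}\quad\int_\tau^R|\Delta^0(t,\tau)|\dd t\leq\frac1\rho,
$$
and $m(\tau)=0$ otherwise. The integral of $|\Delta^0|$ over the triangle is at most $R$. Markov's inequality then gives $\av m\geq1-2\rho$.

Extend $m$ periodically. Let $\Delta=\Delta^0(t,\tau)m(\tau)$ on the triangle, repeat it on the translates of the triangle by multiples of $(R,R)$, and let $\Delta=0$ elsewhere. Then~(\ref{eq-schur}) holds, and Schur's test bounds $\|\Delta_x\|$.

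The kernel $f(t-\tau)m(\tau)-\Delta(t,\tau)$ vanishes unless $t$ and $\tau$ belong to the same period, since $m=0$ on the last $\vartheta$ units of each period. Within a period it is a translate of $k(t,\tau)m(\tau)$. Its restriction to $\tau<x<t$ therefore has rank at most $n$.\fin
\end{pf}

The discarded instants cannot hide many large singular values, because they move with $x$.

\begin{lem}\label{lem-mask}
Let $m':\R\to\{0,1\}$ be $R$-periodic with $\av{m'}\geq1/2$, and let $M'_x$ be the multiplication by $m'(x-b)$. Let $Y:\LL_2(\R_+)\to\mathbb C^d$ be bounded, with $\sigma_d(Y)\geq s>0$. Suppose that for $0\leq x<R$
$$
YM'_x=X_x+Z_x,\qquad\operatorname{rank}X_x\leq r(x),\qquad\|Z_x\|_{S_2}\leq\tfrac12s\sqrt d ,
$$
where $r$ is measurable. Then $d\leq4\av r$.
\end{lem}
\begin{pf}
Write $Y=SU^*$, where $S=(YY^*)^{1/2}$ and $U:\mathbb C^d\to\LL_2(\R_+)$ is an isometry. The operator $U^*M'_x=S^{-1}X_x+S^{-1}Z_x$ is a contraction, and $\|S^{-1}\|\leq1/s$. By~(\ref{eq-weyl}),
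$$
\|U^*M'_x\|_{S_2}^2\leq r(x)+d/4 .
$$
The left-hand side is $\sum_l\int|u_l(b)|^2m'(x-b)\dd b$, where the $u_l$ are the orthonormal columns of $U$. Its mean is $d\av{m'}\geq d/2$.\fin
\end{pf}

\begin{lem}\label{lem-aak}
There is a stable exponential polynomial $g_0$ of order at most $4n$ such that $h=f-g_0$ satisfies $\|\Gamma_h\|\leq2\rho^{-1/2}$. The operators $H_x=\Gamma_hM_x-\Delta_x$ satisfy
\begin{equation}\label{eq-H}
\operatorname{rank}H_x\leq5n,\qquad\|H_x\|_{S_2}^2\leq Cn .
\end{equation}
\end{lem}
\begin{pf}
Let $d=4n+1$ and suppose that $s=\sigma_d(\Gamma_f)\geq2\rho^{-1/2}$. Let the columns of $V$ be the first $d$ left singular vectors of $\Gamma_f$. Apply Lemma~\ref{lem-mask} with $m'=m$, $Y=V^*\Gamma_f$, $Z_x=V^*\Delta_x$ and $r=n$. This is allowed because $\|Z_x\|_{S_2}\leq\sqrt{d/\rho}$. It gives $d\leq4n$, a contradiction.

Hence $\sigma_{4n+1}(\Gamma_f)<2\rho^{-1/2}$, and~(\ref{eq-aak}) provides $g_0$. The operator $H_x=(\Gamma_fM_x-\Delta_x)-\Gamma_{g_0}M_x$ has rank at most $5n$ and norm at most $3\rho^{-1/2}$.\fin
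\end{pf}

\subsection{Kernel decomposition}\label{sec3-2}
The remainder $h$ is bounded in Hankel norm, but may be large in $\LL_1$. We treat it one dyadic scale at a time. Both the error and the rank have to be shared among the scales. For the error, put
$$
\varepsilon(z)=\av{|\Delta(x+z,x)|},\qquad\varepsilon_j=\int_{2^j}^{2^{j+4}}\varepsilon(z)\dd z,\qquad j\in\Z .
$$
By periodicity, $\varepsilon(z)=\av{|\Delta(x,x-z)|}$ as well. The first bound in~(\ref{eq-schur}) thus yields
\begin{equation}\label{eq-eps}
\int_0^\infty\varepsilon(z)\dd z\leq1,\qquad\varepsilon_j\leq1,\qquad\sum_j\varepsilon_j\leq4 .
\end{equation}
For the rank, let $P_j$ be the multiplication by the indicator of $I_j=[2^{j-1},2^{j+3})$, and put
$$
\nu_j=\Big\langle\sum_{l\geq1}\sigma_l(P_jH_xP_j)^\eta\Big\rangle .
$$
This number plays the role of the number of states devoted to the scale $2^j$.

\begin{lem}\label{lem-share}
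We have $\sum_{j\in\Z}\nu_j\leq Cn$.
\end{lem}
\begin{pf}
The kernel of $H_x$ is $\kappa(x+a,x-b)$, where $\kappa(t,\tau)=h(t-\tau)m(\tau)-\Delta(t,\tau)$. By periodicity, $\av{|\kappa(x+a,x-b)|^2}$ is a function $w(a+b)$ of the sum alone. From~(\ref{eq-H}),
$$
\int_0^\infty z\,w(z)\dd z=\av{\|H_x\|_{S_2}^2}\leq Cn .
$$

Fix an integer $q\geq5$ and a residue class modulo $q$. The intervals $I_j$ of this class are disjoint. Let $\Pi$ be the sum of their projections. If $a$ and $b$ lie in two different intervals of the class, then $\min(a,b)\leq2^{4-q}(a+b)$. For $a+b=z$, this confines $a$ to a set of length at most $2^{5-q}z$. Therefore, with $j$ running over the class,
$$
\Big\langle\Big\|\Pi H_x\Pi-\sum_jP_jH_xP_j\Big\|_{S_2}^2\Big\rangle\leq2^{5-q}\int_0^\infty z\,w(z)\dd z\leq C2^{-q}n .
$$

Let $s_1(x)\geq s_2(x)\geq\cdots$ list the singular values of all the blocks $P_jH_xP_j$, $j\in\Z$. Each operator $\Pi H_x\Pi$ has rank at most $5n$. Taking the direct sum over the $q$ classes and using~(\ref{eq-weyl}), we get
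$$
\Big\langle\sum_{l>5nq}s_l^2\Big\rangle\leq C(q+1)2^{-q}n .
$$
This also holds for $0\leq q\leq4$, by~(\ref{eq-H}), since a point lies in at most four of the squares $I_j\times I_j$. H\"older's inequality now gives
$$
\Big\langle\sum_{5nq<l\leq5n(q+1)}s_l^\eta\Big\rangle\leq(5n)^{1-\eta/2}\big(C(q+1)2^{-q}n\big)^{\eta/2}.
$$
The sum over $q\geq0$ is at most $Cn$.\fin
\end{pf}

Fix a nonnegative $\chi\in C_c^\infty(3,7)$ with $\sum_j\chi(2^{-j}z)=1$ for all $z>0$. Put $h_j(z)=2^jh(2^jz)$ and $\omega_l=\pi l/4$. The following lemma splits each scale into a short trigonometric sum, a part with integrable spectrum, and a residual that is essentially no larger than the time-varying error.

\begin{lem}\label{lem-scale}
Let $j\in\Z$, and let $\lambda\in(0,1]$ satisfy $\lambda\geq\varepsilon_j$. Then, for almost all $z>0$,
\begin{equation}\label{eq-split}
\chi(z)h_j(z)=\chi(z)\sum_{l\in\Lambda_j}c_{jl}\,\ee^{\ii\omega_lz}+\ee^{-z}G_j(z)+r_j(z),
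\end{equation}
where $\Lambda_j\subset\Z$, $|c_{jl}|\leq C$, $G_j\in\BB$, and
$$
|\Lambda_j|\leq C\nu_j\lambda^{-2\eta},\qquad\|G_j\|_\BB\leq C\nu_j\lambda^{1-2\eta},
$$
$$
\|r_j\|_1\leq(1+\gamma)\int_0^\infty\chi(2^{-j}z)\varepsilon(z)\dd z .
$$
\end{lem}
\begin{pf}
Replace $h$, $m(\tau)$, $\Delta(t,\tau)$ and $R$ by $h_j$, $m(2^j\tau)$, $2^j\Delta(2^jt,2^j\tau)$ and $2^{-j}R$. This preserves all the norms and means involved, and reduces the proof to $j=0$. We drop the index $j$, so that $P=P_0$ and $\nu=\nu_0$.

\smallskip\noindent\emph{Step 1: local masks.} Let $m_1$ be the indicator of the set of $\tau$ with
$$
m(\tau)=1\quad\text{and}\quad\int_1^{16}|\Delta(\tau+z,\tau)|\dd z\leq\lambda/\rho .
$$
Let $m_2$ be the indicator of the set of $t$ with $\int_1^{16}|\Delta(t,t-z)|\dd z\leq\lambda/\rho$. Both integrals have mean $\varepsilon_0\leq\lambda$. Hence
\begin{equation}\label{eq-means}
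\av{m_1}\geq1-3\rho,\qquad\av{m_2}\geq1-\rho .
\end{equation}
Write $PH_xP=H'_x+H''_x$, where $H'_x$ carries the singular values larger than $\lambda$. The definition of $\nu$ gives
\begin{equation}\label{eq-soft}
\av{\operatorname{rank}H'_x}\leq\nu\lambda^{-\eta},\qquad\|H''_x\|\leq\lambda,\qquad\av{\|H''_x\|_{S_1}}\leq\nu\lambda^{1-\eta}.
\end{equation}

\smallskip\noindent\emph{Step 2: local Fourier coefficients.} Fix $\varphi\in C_c^\infty(\frac12,1)$ with integral $1$, and $\psi\in C_c^\infty(\frac12,8)$ equal to $1$ on $[1,\frac{15}2]$. Then $\varphi\ast\psi$ is supported in $(1,9)$ and equals $1$ on $[2,8]$. Let $c_l$ be the Fourier coefficients of $h\cdot(\varphi\ast\psi)$ on $(1,9)$. Thus
\begin{equation}\label{eq-fourier}
h(z)=\sum_{l\in\Z}c_l\,\ee^{\ii\omega_lz}\quad\text{in }\LL_2(2,8).
\end{equation}
For a function $u$, write $u_l(a)=u(a)\ee^{-\ii\omega_la}$. Define
$$
T_{ll'}=\iint h(a+b)\varphi_l(a)\psi_{l'}(b)\dd a\dd b=\int h(z)(\varphi_l\ast\psi_{l'})(z)\dd z .
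$$
Then $T_{ll}=8c_l$, so $|c_l|\leq C\|\Gamma_h\|\leq C$. Moving a derivative from one factor of the convolution to the other gives
$$
\ii(\omega_{l'}-\omega_l)\,\varphi_l\ast\psi_{l'}=\varphi_l\ast(\psi')_{l'}-(\varphi')_l\ast\psi_{l'} .
$$
We apply this identity $\lceil1/\eta\rceil$ times and use $\|\Gamma_h\|\leq C$. The result is $|T_{ll'}|\leq C|l-l'|^{-1/\eta}$ for $l\neq l'$. Consequently there is a positive integer $D\leq C\lambda^{-\eta}$ such that, on each residue class modulo $D$, the off-diagonal part of $(T_{ll'})$ has norm at most $\lambda$.

\smallskip\noindent\emph{Step 3: few coefficients are large.} Let $\Lambda=\{l:|c_l|>K\lambda\}$, where $K\geq1$ will depend only on $\gamma$. This set is finite. Let $\Lambda'$ be its intersection with one residue class modulo $D$, and suppose that $d=|\Lambda'|\geq1$. Define
$$
Au=\Big(\int\varphi_l(a)u(a)\dd a\Big)_{l\in\Lambda'},\qquad B\xi=\sum_{l\in\Lambda'}\xi_l\psi_l .
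$$
By Parseval's identity, $\|A\|$ and $\|B\|$ are at most an absolute constant $C_0$. Moreover $AP=A$ and $PB=B$.

Put $Y=A\Gamma_hP$. The matrix $YB=(T_{ll'})_{l,l'\in\Lambda'}$ has smallest singular value at least $8K\lambda-\lambda\geq K\lambda$. Hence $\sigma_d(Y)\geq s:=K\lambda/C_0$. Let $M'_x$ be the multiplication by $m_1(x-b)$. Since $m_1=mm_1$,
$$
YM'_x=AH'_xM'_x+Z_x,\qquad Z_x=AH''_xM'_x+A\Delta_xPM'_x .
$$
The first term of $Z_x$ has $S_2$-norm at most $C_0\lambda\sqrt d$. The rows of the second term are the functions
$$
b\longmapsto m_1(x-b)\int\varphi_l(a)\Delta(x+a,x-b)\dd a,\qquad b\in I_0 .
$$
Here $1\leq a+b\leq16$, so these functions are bounded by $\sup|\varphi|\,\lambda/\rho$. It follows that $\|Z_x\|_{S_2}\leq C_1\lambda\sqrt d$, where $C_1$ depends only on $\gamma$.

Choose $K=\max(1,2C_0C_1)$. Lemma~\ref{lem-mask} and~(\ref{eq-soft}) give $d\leq4\nu\lambda^{-\eta}$. Adding over the $D$ classes, we obtain $|\Lambda|\leq C\nu\lambda^{-2\eta}$.

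\smallskip\noindent\emph{Step 4: a trace norm bound.} Let $\tilde h=h-\sum_{l\in\Lambda}c_l\ee^{\ii\omega_lz}$ and $J=[1,4]\subset I_0$. Let $W_x$ be the operator on $\LL_2(J)$ with kernel
$$
W_x(a,b)=m_2(x+a)\,m_1(x-b)\,\big[\tilde h(a+b)-\Delta(x+a,x-b)\big].
$$
By~(\ref{eq-fourier}), $\tilde h(a+b)=\sum_{l\notin\Lambda}c_l\ee^{\ii\omega_la}\ee^{\ii\omega_lb}$ on $J\times J$. This kernel has operator norm at most $8K\lambda$. The masked term in $\Delta$ has norm at most $\lambda/\rho$, by Schur's test. So $\|W_x\|\leq C\lambda$.

On the other hand, $W_x$ is obtained from $H'_x+H''_x$ by restricting to $J$, subtracting an operator of rank at most $|\Lambda|$, and applying the two masks. By~(\ref{eq-weyl}),
$$
\|W_x\|_{S_1}\leq\big(|\Lambda|+\operatorname{rank}H'_x\big)\|W_x\|+\|H''_x\|_{S_1}.
$$
Together with~(\ref{eq-soft}) and Step 3, this gives $\av{\|W_x\|_{S_1}}\leq C\nu\lambda^{1-2\eta}$.

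\smallskip\noindent\emph{Step 5: averaging.} Extend the kernel of $W_x$ by zero, and let
$$
\Psi_x(z)=\int W_x(a,z-a)\dd a,\qquad\Psi=\av{\Psi_x}.
$$
The singular value decomposition of $W_x$ writes $\Psi_x$ as a series of convolutions. By~(\ref{eq-conv}), $\|\Psi_x\|_\BB\leq\|W_x\|_{S_1}$. Applying Fubini's theorem to the Fourier transforms, we get $\|\Psi\|_\BB\leq C\nu\lambda^{1-2\eta}$, after a change on a null set. Periodicity gives
\begin{equation}\label{eq-Psi}
\Psi=\ell\cdot(v\tilde h-\bar\Delta),
\end{equation}
where $\ell=\mathbf 1_J\ast\mathbf 1_J$ and
$$
v(z)=\av{m_2(x+z)m_1(x)},\qquad\bar\Delta(z)=\av{m_2(x+z)m_1(x)\Delta(x+z,x)}.
$$
In particular $|\bar\Delta(z)|\leq\varepsilon(z)$.

The function $v$ is $R$-periodic. By~(\ref{eq-means}), its mean $\av{m_1}\av{m_2}$ lies in $[1-4\rho,1]$. By the Cauchy--Schwarz inequality, the moduli of its other Fourier coefficients add up to at most the product of the standard deviations of $m_1$ and $m_2$. This product is at most $\sqrt3\rho$. Therefore $\|1-v\|_\BB\leq6\rho=\gamma/2$, and
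$$
\|1/v\|_\BB\leq(1-\gamma/2)^{-1}\leq1+\gamma .
$$
Since $\ell\geq1$ on $[3,7]$, the function $\ee^z\chi/\ell$ is a fixed element of $\BB$. Put
$$
G=\frac{\ee^z\chi}{\ell}\cdot\frac1v\cdot\Psi,\qquad r=\frac{\chi\bar\Delta}{v}.
$$
Then~(\ref{eq-Psi}) yields $\chi\tilde h=\ee^{-z}G+r$, and $G$ and $r$ satisfy the stated bounds.\fin
\end{pf}

\subsection{Order of the approximation}\label{sec3-3}
It remains to distribute the available states among the scales. Each scale receives a number proportional to its share of the error.

\begin{thm}\label{thm-main}
For every $\gamma\in(0,1)$ there is a constant $C$, depending only on $\gamma$, with the following property. For every real $f\in\LL_1(\R_+)$ and all integers $n\geq1$ and $N\geq Cn^{1+\gamma}$,
$$
\Eti_N(f)\leq\Big(1+\gamma+\frac{Cn}{\sqrt N}\Big)\Etv_n(f).
$$
\end{thm}
\begin{pf}
Both sides are continuous and positively homogeneous in $f$. We may therefore assume~(\ref{eq-norm}), and prove that $\Eti_N(f)\leq1+\gamma+Cn/\sqrt N$. With the notation of Lemma~\ref{lem-aak}, we have in $\LL_1(\R_+)$
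\begin{equation}\label{eq-sum}
f(z)=g_0(z)+\sum_{j\in\Z}2^{-j}(\chi h_j)(2^{-j}z).
\end{equation}
The dilations in this sum preserve the $\LL_1$-norm, as well as the stability and the order of an exponential polynomial. Set
$$
\lambda_j=\max(\varepsilon_j,1/N),\qquad N_j=\lfloor N\lambda_j/16\rfloor .
$$
We apply Lemma~\ref{lem-scale} with $\lambda=\lambda_j$, and treat the three terms of~(\ref{eq-split}) in turn.

The residuals $r_j$ are dropped. By~(\ref{eq-eps}), this costs $\sum_j\|r_j\|_1\leq1+\gamma$.

Each term $\ee^{-z}G_j$ is replaced by a sum of $N_j$ exponentials, using Lemma~\ref{lem-tools}(i). We have $N_j=0$ unless $\lambda_j=\varepsilon_j$, so~(\ref{eq-eps}) gives $\sum_jN_j\leq N/4$. Since $N_j+1\geq N\lambda_j/16$ and $\eta<1/4$, the total error is at most
$$
C\sum_j\frac{\nu_j\lambda_j^{1-2\eta}}{\sqrt{N\lambda_j}}\leq\frac C{\sqrt N}\sum_j\nu_j\leq\frac{Cn}{\sqrt N},
$$
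by Lemma~\ref{lem-share}.

The trigonometric sums contain $\sum_j|\Lambda_j|\leq CnN^{2\eta}$ terms in all, with bounded coefficients. In each of them we replace $\chi$ by the function $\chi_q$ of Lemma~\ref{lem-tools}(ii), with $q=\lceil N^\eta\rceil$ and $s=1/\eta$. This produces at most $CnN^{3\eta}$ stable exponentials. The total error is at most $CnN^{2\eta-1}\leq Cn/\sqrt N$.

Inserting these approximations in~(\ref{eq-sum}), we obtain a stable exponential polynomial $g$ with $\|f-g\|_1\leq1+\gamma+Cn/\sqrt N$. Its order is at most
$$
4n+N/4+CnN^{3\eta}.
$$
Since $1-3\eta=1/(1+\gamma)$, this is at most $N/2$ when $N\geq Cn^{1+\gamma}$ with $C$ large enough. The real part of $g$ then lies in $\mathscr Q_N$ and is at least as close to $f$.\fin
\end{pf}

\begin{cor}\label{cor-square}
For every $\gamma>0$ there is a constant $C(\gamma)$ such that
$$
\Eti_N(f)\leq(1+\gamma)\,\Etv_n(f)
$$
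for all real $f\in\LL_1(\R_+)$, all $n\geq1$ and all $N\geq C(\gamma)n^2$.
\end{cor}
\begin{pf}
We may assume $\gamma<1$. Apply Theorem~\ref{thm-main} with $\gamma/2$, and take $N/n^2$ large enough that the theorem applies and $Cn/\sqrt N\leq\gamma/2$.\fin
\end{pf}

Convergence rates transfer accordingly. Suppose that $\Etv_n(f)=O(n^{-\alpha})$ with $\alpha>0$. Taking $n$ proportional to $\sqrt N$ gives $\Eti_N(f)=O(N^{-\alpha/2})$. Taking $n$ proportional to $N^{1/(1+\gamma)}$, with $\gamma$ small, gives $\Eti_N(f)=O(N^{-\beta})$ for every $\beta<\alpha-\frac12$.

The result can also be stated without reference to systems. A function whose translates span a finite dimensional space is an exponential polynomial. For kernels with bounded support, this fact has the following approximate form.

\begin{cor}\label{cor-width}
Let $f\in\LL_1(\R_+)$ be real and supported in $[0,\vartheta]$. Suppose that the functions $\tau\mapsto f(t-\tau)$, $0\leq t\leq\vartheta$, lie within distance $\varepsilon$ of an $n$-dimensional subspace $X$ of real $\LL_1(\R)$. Then $\Eti_N(f)\leq(1+\gamma)\varepsilon$ for every $\gamma>0$ and $N\geq4C(\gamma)n^2$.
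\end{cor}
\begin{pf}
Let $\varepsilon'>\varepsilon$. Translation is continuous in $\LL_1$, so there is a piecewise constant map $t\mapsto b_t\in X$ with $\|f(t-\cdot)-b_t\|_{\LL_1(\R)}\leq\varepsilon'$ on $[0,\vartheta]$. For $l\vartheta\leq t<(l+1)\vartheta$, put $k(t,\tau)=b_{t-l\vartheta}(\tau-l\vartheta)$ if $\tau\geq(l-1)\vartheta$, and $k(t,\tau)=0$ otherwise. This kernel has error at most $\varepsilon'$. For a given $x$, at most two values of $l$ contribute to the region $\tau<x<t$. Hence $k\in\mathscr T_{2n}$ and $\Etv_{2n}(f)\leq\varepsilon$. Now apply Corollary~\ref{cor-square}.\fin
\end{pf}

%====================================================================
\section{Discussion of the bound}\label{sec4}
\subsection{Construction from the kernel alone}\label{sec4-1}
Let $f$ be bounded with bounded support. The approximation of Theorem~\ref{thm-main} can be described without knowing any time-varying system. The function $g_0$ is the optimal Hankel norm approximation of order $4n$. The $c_{jl}$ are windowed Fourier coefficients of $f-g_0$, and $\Lambda_j$ selects the largest ones. Once the integers $|\Lambda_j|$ and $N_j$ are given, $G_j$ can be chosen to nearly minimize the convex functional
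$$
G\longmapsto\Big\|\chi h_j-\chi\sum_{l\in\Lambda_j}c_{jl}\ee^{\ii\omega_lz}-\ee^{-z}G\Big\|_1+\frac{\sqrt2\,\|G\|_\BB}{\sqrt{N_j+1}} .
$$
The integers are then chosen to nearly minimize the sum of the optimal values, under the constraints $\sum_j|\Lambda_j|\leq CnN^{2\eta}$ and $\sum_jN_j\leq N/4$. The proof above exhibits an admissible choice, so this procedure achieves the bound of the theorem up to any positive tolerance.

Since $\Etv_n\leq\Eti_n$, the procedure also competes with the best time-invariant system of order $n$, without searching for its poles. We make no claim on running time, and the constants have not been optimized.

\subsection{Necessity of a larger order}\label{sec4-2}
Unlike~(\ref{eq-aak}), Corollary~\ref{cor-square} increases the order. We check that this cannot be avoided, using two known results.

The first is due to Malykhin~\cite{malykhin}. For every $\zeta>0$ there is $a\in(0,1)$ such that, for all large $Q$, the matrix $\mathcal F=(\ee^{2\pi\ii ll'/Q})_{0\leq l,l'<Q}$ can be written as
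\begin{equation}\label{eq-mal}
\mathcal F=X+Z,\qquad\operatorname{rank}X\leq Q^{1-a},\qquad\max_l\sum_{l'}|Z_{ll'}|\leq Q^{1/2+\zeta}.
\end{equation}
The second is Warren's bound~\cite{warren,alon}. A family of $M$ real polynomials of degree at most $D$ in $r\leq M$ variables has at most $(8\ee DM/r)^r$ sign patterns in $\{-1,0,1\}^M$.

\begin{prop}\label{prop-lower}
For every $\zeta\in(0,\frac16)$ there is $a>0$ such that, for arbitrarily large $n$, some distributed delay $f$ satisfies
$$
\Eti_N(f)>n^{1/2-3\zeta}\,\Etv_n(f)\qquad\text{for all }N\leq n^{1+a}.
$$
\end{prop}
\begin{pf}
Let $M=2K+1$ be large. With independent standard normal coefficients, put
$$
F(z)=\frac1{\sqrt M}\Big(\xi_0+\sqrt2\sum_{l=1}^K(\xi_l\cos2\pi lz+\xi'_l\sin2\pi lz)\Big),\qquad f(z)=\ee^{-z}F(z).
$$
With probability tending to one, all the Fourier coefficients of $F$ have modulus at most $M^{-1/2}\ln M$.

Let $L=\lfloor M/\ln^2M\rfloor$. Consider the real sequences of length $M$ that satisfy a monic linear recurrence of order $L$. Their entries are polynomials of degree at most $M$ in $2L$ parameters, so they have $\ee^{o(M)}$ sign patterns.

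For fixed $y$, the samples $F(y+l/M)$, $0\leq l<M$, are independent and standard normal. Given a sign pattern, each sample has modulus at least $1$ and a different sign with probability at least $0.15$. We apply Hoeffding's inequality and a union bound over the patterns. With probability $1-o(1)$, the vector of samples is at $\ell_1$-distance at least $M/10$ from every recurrent sequence. By Fubini's theorem, with probability $1-o(1)$ this holds for at least half of the $y\in[0,1/M)$.

For $g\in\mathscr Q_L$, the samples of $\ee^zg(z)$ form such a recurrent sequence, by the Cayley--Hamilton theorem. We can thus fix $F$ satisfying the coefficient bound and
\begin{equation}\label{eq-ti-low}
\Eti_L(f)\geq1/(20\ee).
\end{equation}

Now let $Q=2M$. Let $V$ be the de la Vall\'ee Poussin kernel of period $1$ and degree $2K-1$, and put $V_l(t)=V(t-l/Q)/Q$ for $0\leq l<Q$. These functions reconstruct trigonometric polynomials of degree at most $K$ from their values at the points $l/Q$. They satisfy $\sum_l|V_l(t)|\leq3$ and $\int_0^1|V_l|\leq3/Q$. Hence
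$$
F(t-\tau)=\sum_{l,l'}V_l(t)\,(\mathcal FD\overline{\mathcal F})_{ll'}\,V_{l'}(\tau),
$$
where $D$ is the diagonal matrix of the Fourier coefficients of $F$, indexed modulo $Q$.

By~(\ref{eq-mal}), the matrix $S=\operatorname{Re}(\mathcal FD\overline{\mathcal F}-ZD\overline Z)$ has rank at most $n=\lceil4Q^{1-a}\rceil$. So the kernel $\ee^{-(t-\tau)}\sum_{l,l'}V_l(t)S_{ll'}V_{l'}(\tau)$ lies in $\mathscr T_n$. Summing its error over the periods, we get
\begin{equation}\label{eq-tv-up}
\Etv_n(f)\leq\frac{9}{1-\ee^{-1}}\,Q^{2\zeta}M^{-1/2}\ln M .
\end{equation}
For large $M$ we have $n\leq n^{1+a}\leq L\leq M$. The required inequality then follows from~(\ref{eq-ti-low}) and~(\ref{eq-tv-up}). By continuity, it persists when $f$ is truncated to a long enough interval $[0,\vartheta]$, and the truncated kernel is a distributed delay.\fin
\end{pf}

The infimum of the exponents that can replace $2$ in Corollary~\ref{cor-square} therefore lies in $(1,2]$. We have not determined it. The proposition also shows that, for $N$ close to $n$ on the logarithmic scale, the factor $n/\sqrt N$ in Theorem~\ref{thm-main} has the right exponent.

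The restriction to systems without delay elements matters as well. Let $\theta_1$ be the kernel equal to $\ee^t$ on $[0,1]$ and to zero elsewhere. With one pointwise delay, two first order systems that are reset in turn realize $\theta_1$ exactly, as in~\cite{tammoore}. No finite combination of stable exponentials on $[0,1]$ does so. Hence, if one delay is allowed on both sides, no relative error bound holds for the stable distributed delays of~\cite{lu}.

%====================================================================
\section{Application to the stabilization of time-delay systems}\label{sec5}
Consider a scalar plant with a real coprime factorization $(n_p,d_p)$ over $\mathscr A$, and a controller $(n_c,d_0+f)$ such that
$$
n_p\ast n_c+d_p\ast(d_0+f)=\delta .
$$
Here $n_c$ and $d_0$ have proper stable real rational transforms, and $f$ is a distributed delay. An example from~\cite{lu} is the plant $\ee^{-s}/(s-1)$, with $\hat d_p=(s-1)/(s+1)$, $n_c=2\ee\,\delta$, $d_0=\delta$ and $f=2\theta_1$.

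The small gain test accepts an implementation of $f$ with peak-to-peak error $\varepsilon$ when $\varepsilon\|d_p\|_{\mathscr A}<1$. It applies to time-varying implementations too. Whatever margin they obtain in this test can be nearly matched by a rational controller.

\begin{cor}\label{cor-stab}
Let $0<q<q'<1$, and suppose that $\Etv_n(f)\,\|d_p\|_{\mathscr A}\leq q$. Then there is $g\in\mathscr Q_N$, with $N\leq Cn^2$ and $C$ depending only on $q'/q$, such that the rational controller $(n_c,d_0+g)$ stabilizes the plant. More precisely, $\upsilon=n_p\ast n_c+d_p\ast(d_0+g)$ is invertible in $\mathscr A$, and
$$
\|\upsilon^{-1}-\delta\|_{\mathscr A}\leq\frac{q'}{1-q'} .
$$
\end{cor}
\begin{pf}
Apply Corollary~\ref{cor-square} with $1+\gamma<q'/q$. It gives $g\in\mathscr Q_N$ with $\|d_p\|_{\mathscr A}\|f-g\|_1\leq q'$. Since $\upsilon=\delta-d_p\ast(f-g)$, the Neumann series gives the result.\fin
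\end{pf}

This corollary concerns implementations certified by their operator error. It does not compare the orders of arbitrary time-varying and time-invariant stabilizing controllers.

%====================================================================
\section{Conclusion}\label{sec6}
For a scalar integrable kernel, the peak-to-peak accuracy of any linear system with $n$ states and no delay element is reached, up to a factor $1+\gamma$, by a stable rational system of order $C(\gamma)n^2$. Sampling, resetting and switching can therefore reduce the order of a lumped approximation of a distributed delay at most to about its square root. The exact exponent, which lies in $(1,2]$, remains to be found.

\end{document}
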